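# A Short Proof of the Entropy Bounds for Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives self-contained proofs of the two entropy bounds of Tanaka (2018) for functions $x\mapsto F(b\cdot x)$, where $F$ is nondecreasing with values in $[0,1]$. The main bound says that the $L_r$ entropy with bracketing is $O(1/\delta)$ for $1\le r<\infty$. It assumes that $b$ ranges over a bounded set with $b_1=1$, that the first regressor has a bounded Lebesgue density given the others, and that the others are integrable. The proof rounds $F$ on several fixed grids and counts monotone sequences. The entropy bound for monotone functions, on which earlier proofs rest, is not assumed and follows from the same argument.

**JEL Classification:** C14

**Keywords:** Entropy with Bracketing; Uniform Entropy; Monotone Single Index Model

## 1 Introduction

Rates of convergence in regression with an unknown monotone link are usually derived from the entropy of the linear index class. Tanaka (2018) bounds both its uniform entropy and its entropy with bracketing, and related bracketing bounds are available for bounded regressors [*e.g.* Balabdaoui, Durot and Jankowski (2019), Balabdaoui, Henzi and Looser (2023)]. The bracketing proofs known to me have two layers. One discretizes the coefficient and controls the resulting shift of the index. The other is the $O(1/\delta)$ bound for monotone functions on the line, which is quoted [Birman and Solomjak (1967), Theorem 2.7.5 of van der Vaart and Wellner (1996)]. That bound is the harder layer. Its standard proofs build a partition adapted to each function by recursive splitting, and then count both the partitions and the values assigned on them [*e.g.* Section 3 of Gao and Wellner (2007)].

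Here a single counting argument replaces both layers. The link is rounded on several grids that do not depend on it, and links with the same rounded values share a bracket. No recursive splitting is needed and no entropy theorem is quoted. Two ingredients are borrowed. The net of coefficients comes from the papers on index models cited above, and the pairing of finer horizontal with coarser vertical scales appears, in adaptive form, in Gao and Wellner (2007). The simplification is to record every scale on the whole line, which lets one tail estimate handle the link and the coefficient together.

Section 2 fixes notation. Section 3 proves the two bounds in the order of Tanaka (2018), with the main one as Theorem 3.2. Section 4 draws two consequences, and Section 5 sums up.

## 2 Definitions

Let $\mathcal X\subseteq\mathbb R^k$ be the sample space. Write $x=(x_1,x_{-1})$, and let $|\cdot|$ be the Euclidean norm. Denote by $\mathcal F$ the set of nondecreasing functions from $\mathbb R$ to $[0,1]$. For $B_1\subseteq\{1\}\times\mathbb R^{k-1}$, put

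$$
\Theta=\{x\mapsto F(b\cdot x):F\in\mathcal F,\ b\in\mathbb R^k\},\qquad
\Theta_1=\{x\mapsto F(b\cdot x):F\in\mathcal F,\ b\in B_1\}.
$$

Throughout, $1\le r<\infty$ and $\|g\|_{P,r}=(\int|g|^r\,dP)^{1/r}$.

**Definition 2.1** For a class $\mathcal G$, take the logarithm of the least number of open $L_r(P_n)$-balls of radius $\delta$ that cover $\mathcal G$. Its supremum over all probability measures $P_n$ with $n$ support points is the $n$-uniform entropy $\mathcal H_{n,r}(\delta,\mathcal G)$.

**Definition 2.2** Measurable functions $\ell\le u$ with $\|u-\ell\|_{P,r}<\delta$ define the $\delta$-bracket $[\ell,u]=\{g:\ell\le g\le u\}$. The logarithm of the least number of $\delta$-brackets that cover $\mathcal G$ is the entropy with bracketing $\mathcal H_{[]}(\delta,\mathcal G,\|\cdot\|_{P,r})$.

**Example 2.3** A nondecreasing sequence of length $N$ in $\{0,\dots,m\}$ corresponds to a lattice path with $N$ steps right and $m$ steps up. There are therefore $\binom{N+m}{m}\le(N+m)^m$ such sequences. When $1\le m\le N$, the inequality $m!\ge(m/e)^m$ also gives

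$$
\binom{N+m}{m}\le\Big(\frac{2eN}{m}\Big)^m\le\Big(\frac{8N}{m}\Big)^m. \tag{2.1}
$$

## 3 Theorems

**Theorem 3.1** If $n\ge2$ and $\delta>0$, then

$$
\mathcal H_{n,r}(\delta,\Theta)\le\lfloor1/\delta\rfloor\log(n+\lfloor1/\delta\rfloor)+2k\log n.
$$

(Proof) First, $h$ linear forms on a $d$-dimensional space have at most $(2h+1)^d$ sign patterns in $\{-,0,+\}^h$. This is clear if $h=0$ or $d=0$. Otherwise, by induction on $h$, the first $h-1$ forms divide the space into at most $(2h-1)^d$ convex classes. If the last form is zero, nothing changes. If not, its kernel meets at most $(2h-1)^{d-1}$ classes. Only these classes are split, each into at most three parts. The total is at most $(2h-1)^d+2(2h-1)^{d-1}\le(2h+1)^d$.

Let $x^1,\dots,x^n$ support $P_n$. The forms $b\mapsto b\cdot(x^i-x^j)$, $i<j$, thus have at most $(n^2-n+1)^k\le n^{2k}$ sign patterns. For each pattern, list the points so that $b\cdot x^i$ is nondecreasing. Along this list, the integers $\lfloor F(b\cdot x^i)/\delta\rfloor$ form a nondecreasing sequence in $\{0,\dots,\lfloor1/\delta\rfloor\}$. Multiplying them by $\delta$ recovers $F(b\cdot x^i)$ with error less than $\delta$ at every support point. Example 2.3 bounds the number of sequences, and the claim follows. ■

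The rounding is Tanaka's, and the induction is the classical one for hyperplane arrangements [*cf.* Cover (1967)]. It replaces his intermediate count $3(n(n-1)/2)^{k-1}$, which is too small: three noncollinear points in the plane admit 13 orderings when ties are allowed, not 9.

**Theorem 3.2** Assume that

(i) $E|x_{-1}|<\infty$;

(ii) the conditional law of $x_1$ given $x_{-1}$ has a Lebesgue density bounded by a constant $M$;

(iii) $B_1$ is bounded.

Then for each $1\le r<\infty$ there is a constant $K$ such that

$$
\mathcal H_{[]}(\delta,\Theta_1,\|\cdot\|_{P,r})\le\frac K\delta\qquad(\delta>0). \tag{3.1}
$$

Assumption (i) is weaker than Tanaka's $E|x_{-1}|^r<\infty$. Assumption (ii) is his density condition, taken with respect to $dx_1$ as in his inequality (3.3).

(Proof) For $\delta>1$ the bracket $[0,1]$ suffices, so let $\delta\le1$. Since $\|\cdot\|_{P,r}$ increases with $r$, we may take $r$ to be an integer. Choose $m=2^J$ with $8/\delta\le m<16/\delta$, and set

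$$
m_j=2^{-j}m,\qquad N_j=2^{rj}m\qquad(j=1,\dots,J).
$$

Grid $j$ will have vertical step $1/m_j$ and $N_j$ horizontal cells. Note that $N_j\le m^{r+1}$.

*The grids.* Put $\eta=m^{-(r+1)}/(1+2M\,E|x_{-1}|)$. By (iii), $O(\eta^{-(k-1)})$ balls of radius $\eta$ with centers in $B_1$ cover $B_1$. Fix one of them, with center $a$. For every $b\in B_1$ in this ball, $b\cdot x$ lies in the interval

$$
I_x=\big[\,a\cdot x-\eta|x_{-1}|,\ a\cdot x+\eta|x_{-1}|\,\big].
$$

Given $x_{-1}$, the event $t\in I_x$ confines $x_1$ to an interval of length $2\eta|x_{-1}|$. Hence $P\{t\in I_x\}\le2M\eta\,E|x_{-1}|\le1/N_j$ for all $t$ and $j$.

By (ii), the law of $a\cdot x$ has no atoms. For each $j$, choose points $-\infty=t_{j,0}<\dots<t_{j,N_j}=\infty$ that cut the line into $N_j$ closed cells, each of probability $1/N_j$ under this law. If $I_x$ meets a cell, then either $a\cdot x$ is in the cell or $I_x$ contains one of its endpoints. So for every cell $C$ of grid $j$,

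$$
P\{I_x\text{ meets }C\}\le3/N_j. \tag{3.2}
$$

*The brackets.* The code of $F\in\mathcal F$ is the array

$$
c_{j,i}=\lfloor m_jF(t_{j,i})\rfloor\qquad(1\le j\le J,\ 0<i<N_j),
$$

completed by $c_{j,0}=0$ and $c_{j,N_j}=m_j$. Each row is nondecreasing. By (2.1) and $\sum_{j\ge1}j2^{-j}=2$, the number of codes is at most

$$
\prod_{j=1}^J\big(8\cdot2^{(r+1)j}\big)^{2^{-j}m}\le2^{(2r+5)m}. \tag{3.3}
$$

For each code that occurs, let $L$ and $U$ be the pointwise infimum and supremum of the functions having that code. Both are nondecreasing, hence Borel. Define

$$
\ell(x)=L(\min I_x),\qquad u(x)=U(\max I_x).
$$

Then $\ell(x)\le F(b\cdot x)\le u(x)$ for every $x$, every $F$ with this code, and every $b$ in the ball.

*Their width.* Call a cell of grid $j$ a jump cell if the code entries at its two ends differ. Row $j$ rises from $0$ to $m_j$, so there are at most $m_j$ jump cells. Suppose that $I_x$ meets none of them. The cells that it meets are consecutive, so all their ends carry the same entry $c$. Every $F$ with this code then satisfies $c/m_j\le F\le(c+1)/m_j$ on $I_x$, and so $u(x)-\ell(x)\le1/m_j$. Writing $W=m(u-\ell)$, we obtain from (3.2) that

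$$
P\{W>2^j\}\le\frac{3m_j}{N_j}=3\cdot2^{-(r+1)j}. \tag{3.4}
$$

Since $0\le W\le2^J$,

$$
EW^r\le2^r+\sum_{j=1}^{J-1}2^{(j+1)r}\cdot3\cdot2^{-(r+1)j}<4\cdot2^r\le8^r.
$$

Thus $\|u-\ell\|_{P,r}<8/m\le\delta$.

There is one $\delta$-bracket for each ball and each code that occurs. By (3.3) and $16\log2<12$,

$$
\mathcal H_{[]}(\delta,\Theta_1,\|\cdot\|_{P,r})\le\frac{12(2r+5)}{\delta}+O\Big(\log\frac2\delta\Big),
$$

where the last term comes from the number of balls. This proves (3.1). ■

## 4 Applications

### 4.1 Monotone Functions

The same argument yields the bound that earlier proofs take as an input.

**Example 4.1** For every probability measure $Q$ on $\mathbb R$ and every $\delta>0$,

$$
\mathcal H_{[]}(\delta,\mathcal F,\|\cdot\|_{Q,r})\le\frac{12(2\lceil r\rceil+5)}{\delta}.
$$

To verify this, omit the balls, take $I_x=\{x\}$, and use the cut points $t_{j,i}=\inf\{t:Q(-\infty,t]\ge i/N_j\}$ for $0<i<N_j$. These may coincide, but the interior of each cell has mass at most $1/N_j$. At a cut point, the code determines $F$ to within $1/m_j$. Hence $U-L>1/m_j$ can occur only in the interiors of jump cells. This gives (3.4), and the rest of the proof is unchanged.

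### 4.2 Rates of Convergence

The least squares rate of Tanaka (2018) follows in the usual way. Two results of van der Vaart and Wellner (1996) are needed for this application only. Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $P$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Expectations and probabilities are outer where necessary, and $\lesssim$ denotes inequality up to a constant factor.

(a) [Lemma 3.4.2] If $|g|\le D$ and $\|g\|_{P,2}<\delta$ for all $g\in\mathcal G$, then

$$
E\sup_{g\in\mathcal G}|\mathbb G_ng|\lesssim \mathcal J+\frac{D\mathcal J^2}{\delta^2\sqrt n},\qquad
\mathcal J=\int_0^\delta\sqrt{1+\mathcal H_{[]}(t,\mathcal G,\|\cdot\|_{P,2})}\,dt.
$$

(b) [Theorem 3.2.5] Suppose that $P(g_\theta-g_{\theta_0})\ge d(\theta,\theta_0)^2$ for all $\theta$, and that $E\sup_{d(\theta,\theta_0)<\delta}|\mathbb G_n(g_\theta-g_{\theta_0})|\lesssim\phi_n(\delta)$ for all $\delta>0$, with $\phi_n(\delta)/\delta$ decreasing. If $\phi_n(\delta_n)\lesssim\sqrt n\,\delta_n^2$, then any minimizer $\hat\theta_n$ of $\mathbb P_ng_\theta$ satisfies $d(\hat\theta_n,\theta_0)=O_p(\delta_n)$.

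**Example 4.2** Assume (i)–(iii). Let $y$ be bounded, with $E(y|x)=\theta_0(x)$ for some $\theta_0\in\Theta_1$, and put $g_\theta=(y-\theta(x))^2$. Then $P(g_\theta-g_{\theta_0})=\|\theta-\theta_0\|_{P,2}^2$. The loss is bounded and Lipschitz in $\theta(x)$, so the class of losses inherits (3.1) with another constant. By (a), we may take $\phi_n(\delta)=\sqrt\delta+1/(\delta\sqrt n)$. By (b), any least squares estimator over $\Theta_1$ satisfies $\|\hat\theta_n-\theta_0\|_{P,2}=O_p(n^{-1/3})$.

## 5 Conclusions

Both entropy bounds for the linear index class reduce to counting nondecreasing integer sequences. Under (i)–(iii), the bracketing bound follows from two convergent series, one for the number of codes and one for the width of a bracket. The argument treats every dimension and every finite $r\ge1$ directly, needs only a first moment of $x_{-1}$, and includes a proof of the classical bound for monotone functions.
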